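# Complex Factorization of Real Matrices with Eigenvalues on a Prescribed Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The ComplEx model for knowledge graphs rests on the fact that every real square matrix $X$ is the entrywise real part of a normal matrix, whose eigenvalues form the embedding of the relation. We ask where these eigenvalues can be required to lie. We show that they can be placed on *any* Jordan curve that encloses the disc of radius $\|X\|$. For a smooth curve and almost every such $n\times n$ matrix, this can be done in at least $2^n$ ways. The radius and the count are both optimal, and the proof turns the question into a Lagrangian intersection problem in the cotangent bundle of the unitary group. For open curves we give an existence criterion with a sharp constant. We also determine all subsets of the plane on which the decomposition always exists and is unique: they are the graphs of continuous, strictly monotone, unbounded functions. On these sets a simple iteration computes the decomposition.

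**Keywords:** complex embeddings, normal matrices, unitary diagonalization, identifiability, Lagrangian intersections

## 1. Introduction

Embedding models describe a relation between $n$ entities by a real $n\times n$ matrix of scores. Trouillon et al. (2017) showed that every such matrix can be written
$$X=\mathrm{Re}(EWE^*),$$
with $E$ unitary and $W$ diagonal. The rows of $E$ embed the entities, and the diagonal of $W$ embeds the relation. Their proof exhibits one normal matrix with real part $X$, namely $X+iX^\top$. They note that there are others, and leave their description open.

The matrix $X+iX^\top$ is $1+i$ times a Hermitian matrix. So whatever the relation, its embedding can be taken on the line $\mathrm{Im}\,w=\mathrm{Re}\,w$. This agrees with a count of parameters. Normal matrices have $n^2+n$ real parameters and the real part fixes $n^2$ of them, which leaves room for one real condition per eigenvalue. But the count does not decide the matter, since eigenvalues on the real axis produce only symmetric relations. This suggests a question:

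> *On which curves can the embedding of a relation be required to lie, and on which is the decomposition unique?*

To our knowledge, existence was available only for slanted lines, by the formula above, and for circles, by the singular value decomposition. Our main result is that every closed curve works, whatever its shape, once it encloses the disc of radius $\|X\|$ (Theorem 2). An open curve that crosses the imaginary axis works once the mirror images of its endpoints are at distance at least $2\|X\|$ from it (Theorem 3). Neither condition depends on the number of entities. Uniqueness holds exactly on strictly monotone sets (Theorem 4).

Section 2 proves these results for a single relation. Section 3 treats several relations, and Section 4 gives an algorithm for the monotone case. Earlier work is reviewed in Section 5.

## 2. Relations as the Real Parts of Normal Matrices with Constrained Spectrum

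We first fix notation. We then study existence on closed curves, existence on open curves, and uniqueness.

### 2.1 Lifting a Relation

Real parts, imaginary parts and conjugates of matrices are taken entrywise. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Smooth means $C^\infty$, and a smooth Jordan curve is a smoothly embedded circle. If $Z=E\,\mathrm{diag}(w_j)E^*$ is normal and $\varphi$ is a function on its spectrum, then $\varphi(Z):=E\,\mathrm{diag}(\varphi(w_j))E^*$.

**Definition 1.** A *lift* of $X\in\mathbb R^{n\times n}$ is a normal matrix $Z\in\mathbb C^{n\times n}$ with $\mathrm{Re}\,Z=X$. It is a lift *on* $\Gamma\subset\mathbb C$ if all its eigenvalues belong to $\Gamma$.

Let $S$ and $A$ be the symmetric and antisymmetric parts of $X$. A normal matrix has the form $Z=H+iG$, with $H$ and $G$ commuting Hermitian matrices. It lifts $X$ if and only if
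$$S=\mathrm{Re}\,H,\qquad A=-\mathrm{Im}\,G. \tag{1}$$

We will also use the computation behind the inequality of Hoffman and Wielandt (1953). Let $Z,Z'$ be normal, with eigenvalues $w_j,w'_k$ and orthonormal eigenvectors $e_j,e'_k$. The matrix $p_{jk}=|e_j^*e'_k|^2$ is doubly stochastic, so expanding the squares gives
$$\|\varphi(Z)-\varphi(Z')\|_F^2=\sum_{j,k}p_{jk}\,|\varphi(w_j)-\varphi(w'_k)|^2, \tag{2}$$
$$\mathrm{tr}\big((Z-Z')^2\big)=\sum_{j,k}p_{jk}\,(w_j-w'_k)^2. \tag{3}$$

### 2.2 Decomposition on Closed Curves

The normal matrices with spectrum on a Jordan curve form a closed manifold of dimension $n^2$. Taking real parts maps it to $\mathbb R^{n\times n}$ with degree zero, so a signed count of the lifts gives no information. We use symplectic geometry instead.

#### 2.2.1 Normal Matrices as Lagrangian Submanifolds

A submanifold of a symplectic manifold is *Lagrangian* if it has half the dimension and the symplectic form $\omega$ vanishes on it. A *Hamiltonian isotopy* is the flow of vector fields $v_s$ defined by $\omega(v_s,\cdot)=d\mathcal H_s$. We always require the smooth function $\mathcal H$ to have compact support. The *conormal bundle* $\nu^*N\subset T^*V$ of a submanifold $N\subset V$ consists of the covectors based on $N$ that vanish on $TN$.

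**Theorem 1 (Laudenbach and Sikorav, 1985; Sikorav, 1987).** *Let $V$ be a closed manifold and $N\subset V$ a closed connected submanifold. Let $L\subset T^*V$ be the image of the zero section under a Hamiltonian isotopy. If some product of $\ell\ge0$ classes of positive degree in $H^*(N;\mathbb Z/2)$ is non-zero, then $L\cap\nu^*N$ has at least $\ell+1$ points. If the intersection is transverse, it has at least $\dim H^*(N;\mathbb Z/2)$ points.*

This is the conormal form of the theorem that $L$ has a generating function on some $V\times\mathbb R^d$ that is quadratic at infinity. The points of $L\cap\nu^*N$ are the critical points of its restriction to $N\times\mathbb R^d$, and the two bounds are the Lusternik–Schnirelmann and Morse inequalities.

On $\mathbb C^{n\times n}$ and on the unitary group $U(n)$ respectively, define the one-forms
$$\lambda=\mathrm{Im}\,\mathrm{tr}(Z^*dZ),\qquad \alpha=\mathrm{Im}\,\mathrm{tr}(U^*dU).$$
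The form $\omega=d\lambda=2\sum_{j,k}d\,\mathrm{Re}\,z_{jk}\wedge d\,\mathrm{Im}\,z_{jk}$ is symplectic. The form $\alpha$ is closed, since locally it equals $d\arg\det U$.

**Lemma 1.** *For every $R>0$ there is a symplectic diffeomorphism $\Phi$ from $GL_n(\mathbb C)$ onto an open subset of $T^*U(n)$ that maps $R\cdot U(n)$ onto the zero section and satisfies*
$$\Phi^{-1}\big(\nu^*(iO(n))\big)=i\,GL_n(\mathbb R).$$

**Proof.** Identify $T^*U(n)$ with the pairs $(U,P)$, where the Hermitian matrix $P$ acts on a tangent vector $\xi$ at $U$ by $\mathrm{Im}\,\mathrm{tr}(PU^*\xi)$. The symplectic form of $T^*U(n)$ is the differential of $\mathrm{Im}\,\mathrm{tr}(PU^*dU)$.

Write $Z=UQ$ in polar form, with $Q$ positive definite, and set $\Phi(Z)=(U,Q^2-R^2I)$. This is a diffeomorphism onto $\{P\succ-R^2I\}$, and it maps $R\cdot U(n)$ onto the zero section. We have
$$\mathrm{tr}(Z^*dZ)=\mathrm{tr}(Q^2U^*dU)+\mathrm{tr}(Q\,dQ),$$
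and the last term is real. So $\Phi$ pulls $\mathrm{Im}\,\mathrm{tr}(PU^*dU)$ back to $\lambda-R^2\alpha$. As $\alpha$ is closed, $\Phi$ is symplectic.

A pair $(U,P)$ is conormal to $iO(n)$ if and only if $U\in iO(n)$ and $\mathrm{Im}\,\mathrm{tr}(PB)=0$ for every real antisymmetric $B$. The second condition says that $P$ is real, or equivalently that $Q$ is real. By uniqueness of the polar decomposition, the two conditions hold together exactly when $Z/i$ is real. ∎

**Lemma 2.** *Let $\gamma$ be a smooth, positively oriented embedding of the unit circle in $\mathbb C$ that encloses area $\pi R^2$. Then $\iota(U)=\gamma(U)$ is a smooth embedding of $U(n)$ onto the set of normal matrices with spectrum on the curve, and*
$$\iota^*\lambda=R^2\alpha+df$$
*for a smooth function $f$. If $\gamma$ depends smoothly on a parameter, then so do $\iota$ and $f$.*

**Proof.** Expand $\gamma(U)=\sum_{k\in\mathbb Z}\hat\gamma_kU^k$. The Fourier coefficients decay faster than any power of $|k|$, while each derivative of $U\mapsto U^k$ grows polynomially in $|k|$. Hence $\iota$ is smooth, jointly with any parameter. There is $c>0$ with $|\gamma(z)-\gamma(z')|\ge c|z-z'|$ on the circle. Equation (2) then gives $\|\iota(U)-\iota(U')\|_F\ge c\|U-U'\|_F$, so $\iota$ is an embedding. Its image is as stated because $\gamma$ is a bijection onto the curve.

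Near a matrix with distinct eigenvalues, write $U=E\,\mathrm{diag}(e^{i\theta_j})E^*$ with $E$ and the $\theta_j$ smooth. Then $Z=\iota(U)=EWE^*$ with $w_j=\gamma(e^{i\theta_j})$, and
$$dZ=E\big(dW+[E^*dE,W]\big)E^*.$$
The commutator has zero diagonal, so $\mathrm{tr}(Z^*dZ)=\sum_j\bar w_j\,dw_j$. Thus
$$\iota^*\lambda=\sum_jh(\theta_j)\,d\theta_j,\qquad h(\theta)=\mathrm{Im}\Big(\overline{\gamma(e^{i\theta})}\,\tfrac{d}{d\theta}\gamma(e^{i\theta})\Big).$$
By Green's formula, $\int_0^{2\pi}h=2\pi R^2$. Therefore $F(e^{i\theta})=\int_0^\theta(h-R^2)$ is a smooth function on the circle, and $f(U)=\mathrm{tr}\,F(U)$ is smooth by the same Fourier argument. Since $\alpha=\sum_jd\theta_j$, the claimed identity holds where the eigenvalues are distinct. By density it holds everywhere. ∎

The next lemma is the standard extension property of exact Lagrangian isotopies (see Polterovich, 2001, Section 6.1).

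**Lemma 3.** *Let $\iota_s:U(n)\to GL_n(\mathbb C)$, $s\in[0,1]$, be a smooth family of embeddings with $\iota_s^*\lambda=R^2\alpha+df_s$, where $R$ is fixed and $f_s$ is smooth in $s$. Then a Hamiltonian isotopy of $GL_n(\mathbb C)$ carries the image of $\iota_0$ onto that of $\iota_1$.*

**Proof.** Each image has dimension $n^2$ and $\iota_s^*\omega=0$, so it is Lagrangian. Cartan's formula gives
$$\omega\big(\partial_s\iota_s,d\iota_s(\cdot)\big)=dh_s,\qquad h_s=\partial_sf_s-\lambda(\partial_s\iota_s).$$
The points $(s,\iota_s(U))$ form a compact submanifold of $[0,1]\times GL_n(\mathbb C)$. So there is a smooth, compactly supported $\mathcal H$ with $\mathcal H_s\circ\iota_s=h_s$. Let $v_s$ be its Hamiltonian vector field. The difference $v_s\circ\iota_s-\partial_s\iota_s$ is $\omega$-orthogonal to the image of $\iota_s$, and hence tangent to this Lagrangian. The flow of $v_s$ therefore carries the image of $\iota_0$ onto that of $\iota_s$. ∎

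#### 2.2.2 Existence of the Decomposition

We say that a compact set $\Gamma$ *encloses* an open disc if the disc lies in a bounded component of $\mathbb C\setminus\Gamma$.

**Theorem 2.** *Let $\rho>0$, and let $\Gamma\subset\mathbb C$ be a compact set that encloses the disc $\{|z|<\rho\}$.*

1. *Every $X\in\mathbb R^{n\times n}$ with $\|X\|\le\rho$ has a lift on $\Gamma$.*
2. *If $\Gamma$ is a smooth Jordan curve, then every $X$ with $\|X\|<\rho$ has at least $2n$ lifts on $\Gamma$. For almost every such $X$, the number of lifts is finite and at least $2^n$.*

**Proof.** We begin with the second statement. Let $\pi R^2$ be the area inside $\Gamma$. Let $\psi$ be the Riemann map from the unit disc onto the inside of $\Gamma$, with $\psi(0)=0$ and $\psi'(0)>0$. As $\Gamma$ is smooth, $\psi$ extends to a diffeomorphism of the closures (Pommerenke, 1992, Theorems 3.5 and 3.6). For $|z|=1$ and $s\in[0,1]$, put
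$$\gamma_s(z)=c_s\,z\int_0^1\psi'(\tau sz)\,d\tau,$$
which equals $c_s\psi(sz)/s$ when $s>0$. We choose $c_s>0$ so that $\gamma_s$ encloses area $\pi R^2$. This is a smooth family of positively oriented embeddings that avoid $0$. It starts at $\gamma_0(z)=Rz$, and $\gamma_1$ parametrizes $\Gamma$.

Consider two families of embeddings of $U(n)$:
$$U\mapsto\gamma_s(U),\qquad\text{and then}\qquad U\mapsto\gamma_1(U)-sX.$$
The first takes invertible values because $\gamma_s$ avoids $0$. By Lemma 2 it satisfies the hypothesis of Lemma 3. The second also takes invertible values, because every singular value of the normal matrix $\gamma_1(U)$ is at least $\rho>\|X\|$. Translation by $-sX$ changes $\lambda$ by the exact form $-s\,d\,\mathrm{Im}\,\mathrm{tr}(X^\top Z)$, so Lemma 3 applies to it as well.

Hence a Hamiltonian isotopy of $GL_n(\mathbb C)$ carries $R\cdot U(n)$ onto
$$L_X=\{Z-X:\ Z\text{ is normal with spectrum in }\Gamma\}.$$
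Transport this isotopy by the map $\Phi$ of Lemma 1. It has compact support, so it extends by the identity to $T^*U(n)$. Thus $\Phi(L_X)$ is the image of the zero section under a Hamiltonian isotopy.

A normal matrix $Z$ lifts $X$ exactly when $Z-X$ is purely imaginary. By Lemma 1, the lifts of $X$ on $\Gamma$ are therefore in bijection with
$$\Phi(L_X)\cap\nu^*(iO(n)).$$
The manifold $iO(n)$ has two components, each diffeomorphic to $SO(n)$. The ring $H^*(SO(n);\mathbb Z/2)$ has dimension $2^{n-1}$ and contains a non-zero product of $n-1$ classes of positive degree (Hatcher, 2002, Section 3.D). Theorem 1, applied to each component, gives $2n$ lifts.

The intersection is transverse exactly when $X$ is a regular value of $U\mapsto\mathrm{Re}\,\gamma_1(U)$. By Sard's theorem this holds for almost every $X$. In that case there are finitely many lifts, since $U(n)$ is compact of dimension $n^2$, and Theorem 1 gives at least $2^n$ of them.

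For the first statement, let $\Omega$ be the component of $\mathbb C\setminus\Gamma$ that contains $0$, and let $0<\varepsilon<\rho/2$. Convolve the indicator of $\Omega$ with a smooth probability density supported in $\{|z|<\varepsilon\}$. The resulting function $u$ has compact support and equals $1$ on $\{|z|<\rho-\varepsilon\}$. Wherever $0<u<1$, the distance to $\partial\Omega\subset\Gamma$ is at most $\varepsilon$.

A regular level set $\{u=c\}$ with $0<c<1$ is a finite union of smooth Jordan curves. A ray from $0$ transverse to this set crosses it an odd number of times. So one of the curves encloses $0$, and with it the disc of radius $\rho-\varepsilon$. By the second statement, $(1-2\varepsilon/\rho)X$ has a lift $Z_\varepsilon$ on that curve. The matrices $Z_\varepsilon$ are bounded, and any limit point as $\varepsilon\to0$ is a lift of $X$ on $\Gamma$. ∎

By Equation (1), the map $a+ib\mapsto c+\mu a+i\nu b$ turns lifts of $S+A$ into lifts of $\mathrm{Re}(c)I+\mu S+\nu A$. So the disc may be replaced by an ellipse with centre $c$, horizontal semi-axis $\mu$ and vertical semi-axis $\nu$. The condition for existence becomes
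$$\big\|\mu^{-1}(S-\mathrm{Re}(c)I)+\nu^{-1}A\big\|\le1. \tag{4}$$

#### 2.2.3 Sharpness Discussion

The unit circle shows that the radius and the count $2^n$ are optimal, and that the curve cannot be opened.

A lift on the unit circle is unitary, so its real part has norm at most $1$. This settles the radius.

Next, let $X=O_1\Sigma O_2^\top$ have distinct singular values $\sigma_j<1$. Its lifts on the circle are the matrices $O_1(\Sigma+iY)O_2^\top$ with $Y$ real and $Z=\Sigma+iY$ unitary. The imaginary parts of $Z^*Z=I$ and $ZZ^*=I$ give
$$\sigma_jy_{jk}=\sigma_ky_{kj},\qquad \sigma_ky_{jk}=\sigma_jy_{kj}.$$
Hence $(\sigma_j^2-\sigma_k^2)y_{jk}=0$. So $Y$ is diagonal, with $y_{jj}=\pm(1-\sigma_j^2)^{1/2}$, and there are exactly $2^n$ lifts.

Finally, take $O_2=I$ and let $O_1$ be the permutation matrix of an $n$-cycle. Each lift then has characteristic polynomial $z^n-\zeta$ with $|\zeta|=1$, so its eigenvalues form a regular $n$-gon. Consequently, if any arc is removed from the circle, then for all large $n$ there are matrices of arbitrarily small norm with no lift on what remains.

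### 2.3 Decomposition on Open Curves

For open curves, the relevant feature is the behaviour under the reflection $z\mapsto-\bar z$ in the imaginary axis. The spectrum of a lift is always nearly symmetric under this reflection, by the argument of Bauer and Fike (1960).

**Lemma 4.** *If $w$ is an eigenvalue of a lift $Z$ of $X$, then $-\bar w$ is within $2\|X\|$ of the spectrum of $Z$.*

**Proof.** Let $Zv=wv$ with $v$ a unit vector. From $Z+\bar Z=2X$ we get $(Z+\bar wI)\bar v=2X\bar v$. As $Z$ is normal, the left side has norm at least the distance from $-\bar w$ to the spectrum. ∎

We also need a classical congruence for the Brouwer degree, from the theory of transformation groups (see Bredon, 1972). We include a proof.

**Lemma 5.** *Let $\sigma$ be an orthogonal involution of a Euclidean space $V$, with fixed space $V^+\neq\{0\}$. Let $B\subset V$ be an open ball centred at $0$. Let $F:\bar B\to V$ be continuous, commute with $\sigma$, and have no zero on $\partial B$. Then*
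$$\deg(F,B,0)\equiv\deg(F|_{V^+},B\cap V^+,0)\pmod 2.$$

**Proof.** By approximating and averaging over $\sigma$, we may assume that $F$ is polynomial. Write $V=V^+\oplus V^-$, and set
$$F_{c,N}(x,y)=F(x,y)+(c,Ny)$$
for small $c\in V^+$ and small endomorphisms $N$ of $V^-$. These maps commute with $\sigma$ and have the same two degrees as $F$.

For $y\ne0$, the map $(c,N)\mapsto(c,Ny)$ is onto $V$. By parametric transversality, all zeros with $y\neq0$ are regular for almost every $(c,N)$.

At a point $(x,0)$ the derivative commutes with $\sigma$, so it is block diagonal. For almost every $c$, the restriction to $V^+$ has finitely many zeros and the first block is invertible at each. For almost every $N$, the second block is then invertible at these points too.

We can thus choose $(c,N)$ so that all zeros are regular. Modulo $2$, each degree is then a number of zeros. The zeros outside $V^+$ come in pairs $(x,\pm y)$. ∎

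**Theorem 3.** *Let $\gamma:[-1,1]\to\mathbb C$ be continuous, with image $\Gamma$, and suppose that $\mathrm{Re}\,\gamma(-1)<0<\mathrm{Re}\,\gamma(1)$. Suppose that both points $-\overline{\gamma(\pm1)}$ are at distance at least $\delta>0$ from $\Gamma$. Then every real square matrix with $\|X\|\le\delta/2$ has a lift on $\Gamma$.*

**Proof.** Identify the Hermitian matrices with $\mathbb R^{n\times n}$ through $M\mapsto\mathrm{Re}\,M+\mathrm{Im}\,M$. Let $B$ be the set of Hermitian $M$ with $\|M\|<1$, and define the continuous map $F(M)=\mathrm{Re}\,\gamma(M)$ on $\bar B$.

A matrix $M\in\partial B$ has an eigenvalue $\pm1$, so $\|F(M)\|\ge\delta/2$ by Lemma 4. Hence $\deg(F,B,X)=\deg(F,B,0)$ whenever $\|X\|<\delta/2$.

Let $D_j$ be the diagonal matrix that changes the sign of the $j$-th coordinate. The involutions $M\mapsto D_jMD_j$ preserve $B$, and they commute with one another, with the identification, and with $F$. The proof of Lemma 5 uses only that $B$ is bounded, open and invariant, so we may apply it to each involution in turn.

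It follows that $\deg(F,B,0)$ has the parity of the degree of $F$ on the common fixed space, which consists of the real diagonal matrices. There $F$ is the map
$$(t_1,\dots,t_n)\mapsto(\mathrm{Re}\,\gamma(t_1),\dots,\mathrm{Re}\,\gamma(t_n))$$
on the cube $[-1,1]^n$. The linear homotopy from this map to the identity has no zero on the boundary, so its degree is $1$.

Thus $\deg(F,B,X)$ is odd, and $X\in F(B)$, whenever $\|X\|<\delta/2$. The case of equality follows because $F(\bar B)$ is compact. ∎

The constant is sharp. For the segment from $-1-i$ to $1+i$ we have $\delta=\sqrt2$. By Equation (1), the only lift on the line containing this segment is $X+iX^\top$. If $X$ is $\rho$ times the plane rotation by $\pi/4$, this lift has the eigenvalue $2\rho e^{i\pi/4}$, which leaves the segment when $\rho>\delta/2$.

Call $\Gamma$ *universal* if every real square matrix has a lift on it. For two classes of graphs $\Gamma_f=\{t+if(t):t\in\mathbb R\}$, Theorem 3 gives exact criteria.

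**Corollary 1.** *Let $f:\mathbb R\to\mathbb R$.*

1. *If $f$ is Lipschitz, then $\Gamma_f$ is universal if and only if $f(t)-f(-t)$ is unbounded.*
2. *If $f$ is monotone, then $\Gamma_f$ is universal if and only if $f$ is continuous and unbounded.*

**Proof.** For sufficiency, apply Theorem 3 to the part of the graph over $[-T,T]$. The mirror images of its endpoints are $\mp T+if(\pm T)$. If $f$ is $L$-Lipschitz, their distance to the graph is at least
$$|f(T)-f(-T)|\big/\sqrt{1+L^2}.$$
If $f$ is monotone, their distance to the graph is at least
$$\min\{T/2,\ |f(T/2)-f(-T/2)|\},$$
as one sees by treating separately the points of the graph whose abscissa is within $T/2$ of $\mp T$. In both cases $\delta$ can be made arbitrarily large.

For necessity, let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and suppose that $H+if(H)$ lifts $xI+aJ$. By Equation (1), $H=xI+t\,iJ$ for some real $t$. Since $iJ$ has eigenvalues $\pm1$,
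$$f(H)=\tfrac12\big(f(x+t)+f(x-t)\big)I+\tfrac12\big(f(x+t)-f(x-t)\big)\,iJ.$$
Hence $2|a|=|f(x+t)-f(x-t)|$. If $\Gamma_f$ is universal, then for each $x$ the right side takes every positive value as $t$ varies. With $x=0$, this gives the unboundedness in both statements. For monotone $f$ it also rules out a jump at any $x$. ∎

For example, the graph of $\max(t,0)$ is universal and the graph of $|t|$ is not.

### 2.4 Uniqueness of the Decomposition

We now allow $\Gamma$ to be any subset of the plane. Uniqueness refers to the matrix $Z=EWE^*$. It determines $E$ and $W$ up to the order of the eigenvalues and the choice of an orthonormal basis in each eigenspace.

**Definition 2.** A set $\Gamma\subset\mathbb C$ is *strictly monotone* if
$$\mathrm{Im}\big((z-z')^2\big)=2\,\mathrm{Re}(z-z')\,\mathrm{Im}(z-z')$$
is positive for all distinct $z,z'\in\Gamma$, or negative for all of them.

**Theorem 4.** *For $\Gamma\subset\mathbb C$, the following are equivalent:*

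1. *Every real square matrix has at most one lift on $\Gamma$.*
2. *Every real $3\times3$ matrix has at most one lift on $\Gamma$.*
3. *$\Gamma$ is strictly monotone.*

**Proof.** Assume the third statement, and let $Z,Z'$ be lifts of the same matrix on $\Gamma$. Then $Z-Z'$ is purely imaginary, so its square is real. Taking imaginary parts in Equation (3) gives
$$\sum_{j,k}p_{jk}\,\mathrm{Im}\big((w_j-w'_k)^2\big)=0.$$
By strict monotonicity, $w_j=w'_k$ whenever $p_{jk}>0$. Equation (2) then gives $Z=Z'$. This proves the first statement, which contains the second.

Now suppose that $\Gamma$ is not strictly monotone. We claim that there are $w_1,w_2,w_3\in\Gamma$ with $w_2,w_3\ne w_1$, and a probability vector $p=(\frac12,\frac{1-\tau}2,\frac\tau2)$, such that
$$\sum_{j<k}p_jp_k\,\mathrm{Im}\big((w_j-w_k)^2\big)=0. \tag{5}$$
If $\mathrm{Im}((z-z')^2)=0$ for two distinct points of $\Gamma$, take $w_1=z$ and $w_2=w_3=z'$. Otherwise both signs occur among the pairs of points. Two pairs that share a point must then have opposite signs, because any two disjoint pairs both meet a third. Call these pairs $\{w_1,w_2\}$ and $\{w_1,w_3\}$. The left side of (5) has opposite signs at $\tau=0$ and $\tau=1$, which proves the claim.

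Let $W=\mathrm{diag}(w_1,w_2,w_3)$, let $y$ be the unit vector with entries $\sqrt{p_j}$, and write
$$Wy-(y^\top Wy)\,y=u+iv,\qquad u,v\in\mathbb R^3.$$
This vector is non-zero, since $y$ is not an eigenvector of $W$. Both $u$ and $v$ are orthogonal to $y$. The product $u^\top v$ is the covariance of $\mathrm{Re}\,w_j$ and $\mathrm{Im}\,w_j$ under $p$. This is half the left side of (5), so $u^\top v=0$.

For the reflection $Q=I-2yy^\top$, expanding the product gives
$$W-QWQ=2(uy^\top+yu^\top)+2i(vy^\top+yv^\top).$$
Let $E$ be the unitary matrix that multiplies $u$ by $i$ and fixes its orthogonal complement, with $E=I$ if $u=0$. It fixes $y$ and $v$, so
$$EWE^*-(EQ)W(EQ)^*=2i\big(uy^\top-yu^\top+vy^\top+yv^\top\big).$$
The right side is purely imaginary and non-zero. We have found two distinct $3\times3$ lifts on $\Gamma$ of the same matrix. ∎

The two lifts built here have the same $W$, so even the relation embedding does not distinguish them.

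The size $3$ cannot be lowered. The set $\{0,\,1+i,\,3-i\}$ is not monotone. For a $2\times2$ lift on it, however, $\mathrm{tr}\,X$ determines the two eigenvalues. These form a strictly monotone set, so the lift is unique.

**Corollary 2.** *Every real square matrix has exactly one lift on $\Gamma\subset\mathbb C$ if and only if $\Gamma$ is the graph of a continuous, strictly monotone, unbounded function $f:\mathbb R\to\mathbb R$.*

**Proof.** Existence and uniqueness for $1\times1$ matrices say that $\Gamma$ is the graph of a function on $\mathbb R$. The rest follows from Theorem 4 and the second part of Corollary 1. ∎

The decomposition of Trouillon et al. (2017) is the case $f(t)=t$. The function need not be onto: $f(t)=e^t$ also qualifies.

**This section has established three facts:**

1. Every closed curve around the disc of radius $\|X\|$ carries a lift of $X$.
2. An open curve that crosses the imaginary axis carries one if the mirror images of its endpoints are far enough from it.
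3. A constraint on the spectrum makes all lifts unique exactly when it is strictly monotone.

## 3. Extension to Multi-Relational Data

Trouillon et al. (2017) represent $m$ relations in dimension $nm$ by concatenating decompositions and padding each relation embedding with zeros. A purely imaginary constant serves as well as zero for the padding, so the same dimension suffices when all coordinates are confined to a curve.

**Theorem 5.** *For a Jordan curve $\Gamma$, the following are equivalent:*

1. *$\Gamma$ has points strictly on both sides of the imaginary axis.*
2. *For all $n,m$ and all $X_1,\dots,X_m\in\mathbb R^{n\times n}$, there are $E\in\mathbb C^{n\times nm}$ with $EE^*$ a multiple of $I$, and diagonal matrices $W_r$ with all diagonal entries on $\Gamma$, such that $X_r=\mathrm{Re}(EW_rE^*)$ for every $r$.*

**Proof.** The diagonal entries of $\mathrm{Re}(EW_rE^*)$ are non-negative combinations of the real parts of the diagonal entries of $W_r$. So the second statement implies the first.

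Conversely, assume the first statement. The inside of $\Gamma$ is connected and has points on both sides of the imaginary axis. It therefore contains a disc of some radius $\rho$ centred on that axis. The curve itself contains a purely imaginary point $ib$.

Choose $\tau>0$ with $\|X_r\|\le\tau^2\rho$ for all $r$. By Theorem 2 in the form (4), each $X_r/\tau^2$ has a lift $E_rD_rE_r^*$ on $\Gamma$. Let $E=\tau[E_1\ \cdots\ E_m]$. Let $W_r$ have $D_r$ as its $r$-th diagonal block and $ibI$ as every other. Then $EE^*=m\tau^2I$, and
$$EW_rE^*=\tau^2\big(E_rD_rE_r^*+(m-1)\,ib\,I\big)$$
has real part $X_r$. ∎

## 4. Algorithm

The existence proofs above are not constructive, but the lifts of Corollary 2 can be computed. Conjugating a lift replaces $f$ by $-f$, so we may assume that $f$ is increasing. Following Minty (1962), we parametrize the graph by $t=(a+f(a))/2$ and set $g(t)=(a-f(a))/2$. The map $a\mapsto t$ is a homeomorphism of $\mathbb R$, and
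$$\Gamma_f=\{(t+g(t))+i(t-g(t)):t\in\mathbb R\}.$$

> **Algorithm 1.** Lift of $X=S+A$ on $\Gamma_f$.
>
> 1. Set $M_0=S-iA$.
> 2. For $l=0,1,\dots$, set $M_{l+1}=S-iA-\overline{g(M_l)}$.
> 3. Return $Z_l=(M_l+g(M_l))+i(M_l-g(M_l))$.

Every $M_l$ is Hermitian, and each step costs one Hermitian eigendecomposition.

**Theorem 6.** *Let $f$ be continuous, strictly increasing and unbounded. Then $Z_l$ converges to the lift of $X$ on $\Gamma_f$. If all difference quotients of $f$ lie in $[1/L,L]$, the error in $M_l$, in Frobenius norm, is multiplied at each step by at most $(L-1)/(L+1)$.*

**Proof.** The normal matrices with spectrum on $\Gamma_f$ are the matrices $(M+g(M))+i(M-g(M))$ with $M$ Hermitian. By Equation (1), such a matrix lifts $X$ if and only if
$$\mathrm{Re}\,M=S-\mathrm{Re}\,g(M),\qquad \mathrm{Im}\,M=-A+\mathrm{Im}\,g(M).$$
These equations say that $M$ is fixed by $\mathcal T(M)=S-iA-\overline{g(M)}$. Corollary 2 provides a fixed point $M_*$.

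A difference quotient $q>0$ of $f$ corresponds to the difference quotient $(1-q)/(1+q)$ of $g$. By Equation (2), $\mathcal T$ strictly decreases the Frobenius distance between distinct Hermitian matrices. Under the additional hypothesis, it multiplies this distance by at most $(L-1)/(L+1)$.

In general, $\|M_l-M_*\|_F$ decreases to some $d\ge0$. Any limit point $M$ of the sequence satisfies $\|M-M_*\|_F=d=\|\mathcal T(M)-M_*\|_F$, which forces $d=0$. ∎

For $f(t)=t$ we have $g=0$, and the algorithm returns $X+iX^\top$ at once.

## 5. Related Work

We review work on normal matrices and the tools we borrow, and then work on embedding models.

### 5.1 Normal Matrices and Plane Curves

Huhtanen (2001) stratified the normal matrices by polynomial curves that carry their eigenvalues. Reis da Silva and Brandts (2011) used this to construct normal augmentations with spectrum on a quadratic curve. They prescribe a submatrix, whereas we prescribe the real part. The existence of lifts on a circle is the familiar argument that writes a contraction as the mean of two unitary matrices. We know of no earlier result for general curves.

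Theorem 1 belongs to the work on Arnold's conjecture in cotangent bundles, which also includes Hofer (1985). That $U(n)$ is Lagrangian in $\mathbb C^{n\times n}$ is classical, as is the symplectic reading of the polar decomposition. Turning an existence question about an arbitrary Jordan curve into a Lagrangian intersection is the strategy of Greene and Lobb (2021) for the rectangular peg problem, with different Lagrangians and a different obstruction.

Algorithm 1 is an iteration of Peaceman–Rachford type (Lions and Mercier, 1979) for a monotone operator and two complementary subspaces, the setting of Spingarn (1983). The last step of its convergence proof is that of Edelstein (1962).

### 5.2 Knowledge Graph Completion

ComplEx was introduced by Trouillon et al. (2016), and its existence theory is developed in Trouillon et al. (2017). Wang et al. (2018) compared the universality of several bilinear models, with unconstrained relation embeddings for ComplEx.

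Restrictions on the individual coordinates have been used in practice. Manabe et al. (2018) push each coordinate towards the real or the imaginary axis. Sun et al. (2019) confine the coordinates to the unit circle, with a scoring function based on distances.

## 6. Discussion and Future Work

Our single-relation results concern exact decompositions with a square unitary factor. Trained models have low dimension and usually drop orthogonality, so Theorem 4 does not make their parameters identifiable. The description of all decompositions of constrained rank, which Trouillon et al. (2017) ask for, is also not addressed here.

Theorem 2 suggests two further questions. First, if $X$ has a lift with spectrum inside a Jordan curve, must it have a lift on the curve? This holds for circles, and a positive answer in general would give an exact criterion for every Jordan curve. Second, can each eigenvalue be assigned its own curve? The simplest case asks whether any $n$ numbers larger than $\|X\|$ are the moduli of the eigenvalues of a lift.

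## 7. Conclusion

Writing a real matrix as the real part of a normal matrix leaves one real degree of freedom per eigenvalue. We showed that this freedom suffices to place the whole spectrum on any closed curve around the disc of radius $\|X\|$, and on a wide class of open curves, with sharp constants that do not depend on the dimension. The constraints that select exactly one decomposition of every matrix are the continuous, strictly monotone, unbounded graphs, and the line underlying ComplEx is the simplest of them.

## References

F. L. Bauer and C. T. Fike. Norms and exclusion theorems. *Numerische Mathematik*, 2:137–141, 1960.

G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

M. Edelstein. On fixed and periodic points under contractive mappings. *Journal of the London Mathematical Society*, 37:74–79, 1962.

J. E. Greene and A. Lobb. The rectangular peg problem. *Annals of Mathematics*, 194:509–517, 2021.

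A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

H. Hofer. Lagrangian embeddings and critical point theory. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 2:407–462, 1985.

A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

M. Huhtanen. A stratification of the set of normal matrices. *SIAM Journal on Matrix Analysis and Applications*, 23:349–367, 2001.

F. Laudenbach and J.-C. Sikorav. Persistance d'intersection avec la section nulle au cours d'une isotopie hamiltonienne dans un fibré cotangent. *Inventiones Mathematicae*, 82:349–357, 1985.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

H. Manabe, K. Hayashi, and M. Shimbo. Data-dependent learning of symmetric/antisymmetric relations for knowledge base completion. In *AAAI Conference on Artificial Intelligence*, 2018.

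G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

L. Polterovich. *The Geometry of the Group of Symplectic Diffeomorphisms*. Birkhäuser, 2001.

Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

R. Reis da Silva and J. H. Brandts. Normality preserving perturbations and augmentations and their effect on the eigenvalues. arXiv:1103.0415, 2011.

J.-C. Sikorav. Problèmes d'intersections et de points fixes en géométrie hamiltonienne. *Commentarii Mathematici Helvetici*, 62:62–73, 1987.

J. E. Spingarn. Partial inverse of a monotone operator. *Applied Mathematics and Optimization*, 10:247–265, 1983.

Z. Sun, Z.-H. Deng, J.-Y. Nie, and J. Tang. RotatE: Knowledge graph embedding by relational rotation in complex space. In *International Conference on Learning Representations*, 2019.

T. Trouillon, J. Welbl, S. Riedel, É. Gaussier, and G. Bouchard. Complex embeddings for simple link prediction. In *International Conference on Machine Learning*, 2016.

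T. Trouillon, C. R. Dance, É. Gaussier, J. Welbl, S. Riedel, and G. Bouchard. Knowledge graph completion via complex tensor factorization. *Journal of Machine Learning Research*, 18:1–38, 2017.

Y. Wang, R. Gemulla, and H. Li. On multi-relational link prediction with bilinear models. In *AAAI Conference on Artificial Intelligence*, 2018.
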